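# The Limits of Robust Solutions for Multi-Defender Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutzari, Aumann and Kraus [2022] state that every non-saturated multi-defender Stackelberg security game has an approximate Nash equilibrium and a non-empty approximate α-core, with an error that vanishes with the attacker's noise. We show that both statements fail in general, and we determine exactly how far these existence guarantees extend.

Fix the resources and the attacker's payoffs in a non-saturated game with $n\ge2$ defenders. Let $q$ be the largest number of groups into which the defenders can be divided so that each group pays exactly for the minimax coverage of its own block of targets. Vanishing error is attainable for all defender payoffs and all attacker behaviour functions if and only if $q<n$ for Nash equilibrium, and if and only if $q\le2$ for the α-core. Otherwise, suitable payoffs and behaviour functions force a constant error, however small the noise. For $n$ single-resource defenders and $m>n$ targets that are identical to the attacker, the two conditions read $n\nmid m$ and $\gcd(n,m)\le2$. We also give a fixed three-defender game whose α-core is empty by a constant margin against every sufficiently precise softmax attacker.

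## 1 Introduction

In a Stackelberg security game, a defender commits to a randomized allocation of resources, and an attacker then selects a target [Tambe, 2011]. In Multi-defender Stackelberg Security Games (MSSGs), several defenders with different interests commit at once [Gan et al., 2018; Mutzari et al., 2021]. Solutions of these games depend heavily on how the attacker breaks ties.

To remove this dependence, Mutzari et al. [2022] introduced robust MSSGs. Their attacker randomizes smoothly, and attacks any target that is more than $\delta$ from optimal with probability below $\epsilon$. Their Theorem 6.1 and the main theorem of their Section 7 state that every non-saturated game has a $\zeta$-Nash equilibrium (NE) and a non-empty $\zeta$-approximate α-core, with $\zeta=O(\delta+\epsilon)$.

We ask how small $\zeta$ can be. It turns out that in some games, including very small ones, it does not tend to zero at all.

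**Splits and Ties.** The constructions of Mutzari et al. [2022] start from a coverage that equalizes the attacker's utilities. They rerun a greedy allocation with a slightly higher goal, and rely on a single target being left short. That target is then attacked almost surely.

Now take two defenders with one resource each, and four targets that are identical to the attacker. Suppose each defender cares most about a different pair of targets. Raising the goal from $1/2$ to $1/2+\xi$ leaves *two* targets at $1/2-\xi$, one in each pair, for every small $\xi$. Each defender's resources pay exactly for a block of targets, so no shortage passes from one defender to the next. The outcome can then depend on how the attacker treats utility differences below $\delta$, which the model barely restricts.

**Our Contribution.** We show that such exact splits are the only obstruction, and that the number of parts matters. Throughout, games are non-saturated and have $n\ge2$ defenders, each with at least one resource. The *split number* $q$ depends only on the resources and the attacker's payoffs.

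- If $q<n$, an $O(\delta+\epsilon)$-NE always exists. If $q=n$, some defender payoffs force a constant error against attackers with arbitrarily small $\delta$ and $\epsilon$.
- If $q\le2$, the $O(\delta+\epsilon)$-approximate α-core is always non-empty. If $q\ge3$, a constant error can again be forced.
- These two lower bounds use attackers whose noise differs between targets. For the core, we give a further example in which the attacker is the ordinary softmax and values all targets equally.
- The split number also governs robustness. If $q<n$, our equilibrium withstands small perturbations of size $\eta$ at an extra error $O(\eta)$, with a constant independent of the noise. If $q=n$, there are defender payoffs for which perturbations of size $O(\delta)$ destroy every non-trivial equilibrium guarantee, whatever the form of the (small) noise.

Our positive results concern existence, and we make no claim about running time. Our core lower bounds use the fact that deviators and revengers randomize independently, as in the original definition.

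**Selected Related Work.** The greedy allocation behind our positive results is due to Gan et al. [2018], who work with pessimistic tie-breaking. The coalition model is from Mutzari et al. [2021]. From Mutzari et al. [2022] we take three ideas: leaving one target slightly short, letting the revengers steer the attack, and handling the grand coalition by a final Pareto improvement. The split number, the counterexamples, and the constructions for games that split into few parts are new.

Equilibria are known to fail in other multi-defender models, with protection costs [Lou et al., 2017] or rigid schedules [Song et al., 2023]. Our examples have neither. Mutzari et al. [2022] show that the γ-core can be empty, but that example relies on the revengers being unable to coordinate. Ours hold against fully coordinated revengers.

The power of a coalition in an MSSG resembles proportional veto power in voting [Moulin, 1981], where coprime numbers of voters and candidates likewise exclude exact splits. Here the core tolerates a split into two parts, but not into three. The attackers in our examples have the ratio form of Luce [1959].

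## 2 The Robust MSSG Model

We follow the definitions of Mutzari et al. [2022].

**The Standard Model.** There are defenders $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, and a set $\mathcal T$ of $m$ targets. Defender $i$ has an integer number $k_i\ge1$ of resources. We write $k_D=\sum_{i\in D}k_i$ and $k=k_{\mathcal N}$, and $x(B)=\sum_{t\in B}x_t$ for a vector $x$.

Defender $i$ chooses $x_i\in\mathcal C_{k_i}$, where $\mathcal C_j=\{x\in[0,1]^m:x(\mathcal T)\le j\}$. The profile $X=(x_i)$ yields the coverage
$$c_t=\operatorname{cov}_t(X)=1-\prod_i(1-x_{i,t})\le\sum_ix_{i,t}.\tag{1}$$
An attack on $t$ gives the attacker $u_t=r^a(t)-d_tc_t$, where $d_t=r^a(t)-p^a(t)>0$ and $p^a(t)\ge0$. It gives defender $i$ the payoff $U_i(c_t,t)=c_tr_i^d(t)+(1-c_t)p_i^d(t)$, where $r_i^d(t)>p_i^d(t)$.

**The Robust Model.** An *attacker's behaviour function* (ABF) is a continuously differentiable map $\omega$ from utility vectors to distributions over targets, subject to two axioms. Each $\omega_t$ increases with $u_t$, and the distribution conditioned on a set of targets depends only on the utilities in that set. It is a *$(\delta,\epsilon)$-ABF* if
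$$u_{t'}<u_t-\delta\ \Longrightarrow\ \omega_{t'}<\epsilon.$$
We call such a target $t'$ *unlikely*. The unlikely targets have total probability at most $m\epsilon$. Defender $i$'s utility is $U_i(c)=\sum_t\omega_tU_i(c_t,t)$.

The *softmax* with precision $\lambda$ has $\omega_t\propto e^{\lambda u_t}$. It is a $(\delta,\epsilon)$-ABF whenever $e^{-\lambda\delta}\le\epsilon$.

**Frames and Splits.** The *frame* of a game consists of everything except the defenders' payoffs and $\omega$. Let
$$\bar u=\min_{c\in\mathcal C_k}\max_tu_t,\qquad w_t(u)=\max\Big\{0,\frac{r^a(t)-u}{d_t}\Big\},\qquad w=w(\bar u).$$
The frame is *non-saturated* if $\bar u>\max_tp^a(t)$, which we always assume. Then $w(\mathcal T)=k$ and $\nu:=\min_t(1-w_t)>0$. Target $t$ is *active* if $w_t>0$.

For any constant $A$ and all small $\delta$, a target with $c_t\ge1-A\delta$ has $u_t<\bar u-\delta$ and is unlikely. So our games are not $A\delta$-saturated in the sense of Mutzari et al. [2022], and they fall within the scope of their theorems.

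**Definition 2.1 (Split Number).** A *split into $j$ parts* is a partition of $\mathcal N$ into non-empty groups $N_1,\dots,N_j$ and of $\mathcal T$ into blocks $B_1,\dots,B_j$, such that $w(B_l)=k_{N_l}$ for all $l$. The *split number* $q$ is the largest number of parts in a split.

Since $w_t<1$, every block contains at least two active targets.

## 3 Solution Concepts

**$\zeta$-Nash Equilibrium.** A profile is a $\zeta$-NE if no defender can gain more than $\zeta$ by deviating. It is an *$\eta$-robust* $\zeta$-NE if it remains a $\zeta$-NE when the rewards, the penalties and $\omega$ are each changed by at most $\eta$ in the sup norm.

**Coalitions and Deviations.** In a coalition structure, each coalition $P$ plays a vector in $\mathcal C_{k_P}$, and these vectors combine as in (1). If a coalition $D$ deviates to $x_D\in\mathcal C_{k_D}$, the other defenders jointly take revenge. The deviation therefore *guarantees* defender $i$
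$$\Gamma_i(x_D)=\min_{y\in\mathcal C_{k-k_D}}U_i(\operatorname{cov}(x_D,y)).$$
A coalition structure with coverage $c$ is in the *$\zeta$-approximate α-core* if no deviation has $\Gamma_i(x_D)>U_i(c)+\zeta$ for all $i\in D$.

**Definition 3.1 (Vanishing and Persistent Error).** Fix a frame and a solution concept.

- The error *vanishes* if, for all defender payoffs, there are $C,\delta_0>0$ such that every $(\delta,\epsilon)$-ABF with $\delta<\delta_0$ admits a $C(\delta+\epsilon)$-approximate solution.
- The error *persists* if there are defender payoffs and $\zeta>0$ such that, for all $\delta,\epsilon>0$, some $(\delta,\epsilon)$-ABF admits no $\zeta$-approximate solution.

**Conventions.** In existence proofs, defender payoffs are scaled to $[0,1]$ and $\delta$ is sufficiently small. Hidden constants there depend on the game but not on $\omega$. In counterexamples we take $r_i^d=p_i^d$. Each counterexample has a positive margin, so a small fixed change of the payoffs restores $r_i^d>p_i^d$.

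## 4 The Characterization Theorem

**Theorem 4.1.** *Consider a non-saturated frame with $n\ge2$ defenders and split number $q$.*

1. *For Nash equilibrium, the error vanishes if $q<n$ and persists if $q=n$.*
2. *For the α-core, the error vanishes if $q\le2$ and persists if $q\ge3$.*

**Corollary 4.2.** *Suppose $n\ge2$ defenders have one resource each, and the attacker has reward $1$ and penalty $0$ at each of $m>n$ targets. The error vanishes for Nash equilibrium if and only if $n\nmid m$, and for the α-core if and only if $\gcd(n,m)\le2$.*

*Proof.* Here $w_t=n/m$. A group of $a$ defenders needs a block of $am/n$ targets, so $a$ must be a multiple of $n/\gcd(n,m)$. Hence $q=\gcd(n,m)$. ∎

Sections 5 and 6 prove the two parts of the theorem. Both lower bounds use the following attackers.

**Plateau Attackers.** Fix a split. In some of its blocks, *mark* a pair of active targets. Give each marked target a *width* $e_t\in[\frac12,\frac32]$ and a *height* $\hat z_t\in\{1,2\}$, and set $e_t=0$ for unmarked targets. Fix $\beta\in(0,\frac12)$.

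Given $\delta,\epsilon>0$ and $M\ge3$, choose $\lambda>0$ with $M^2e^{-\lambda\delta}\le\epsilon$. Then choose $\sigma>0$ such that $\lambda\sigma\max_td_t\le1/M$, and $\sigma\le\min\{w_t/2,1-w_t\}$ for all marked $t$. The *exposure* of $t$ is
$$h_t=\frac{u_t-\bar u}{\sigma d_t}+\tfrac12\cdot\mathbf 1[t\text{ is marked}].$$
The first term equals $(w_t-c_t)/\sigma$ for active targets, and is never positive for the others.

Let $\varphi_t$ be smooth and non-decreasing, equal to $1/M$ on $(-\infty,0]$ and to $M$ on $[e_t+\beta,\infty)$. For marked $t$, let it also equal $\hat z_t$ on $[\beta,e_t]$. The attacker chooses $t$ with probability proportional to the *weight*
$$z_t=e^{\lambda(u_t-\bar u)}\varphi_t(h_t).$$
Each $z_t$ is a smooth, positive, strictly increasing function of $u_t$ alone, so this is an ABF. If $u_{t'}<u_t-\delta$, then $\omega_{t'}\le z_{t'}/z_t<M^2e^{-\lambda\delta}\le\epsilon$. So it is a $(\delta,\epsilon)$-ABF.

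Call $t$ *open* if it is marked and $h_t\ge\beta$, and *flooded* if $h_t\ge e_t+\beta$. As $M\to\infty$, the following hold uniformly in $\delta$ and $\epsilon$:

- a target with $h_t\le0$ has weight $o(1)$;
- a marked target with $h_t\le e_t$ has weight at most $\hat z_t+o(1)$;
- an open target has weight at least $\hat z_t-o(1)$;
- a flooded target has weight at least $M$.

**Lemma 4.3.** *Let $B$ be a union of blocks that contains $j$ marked pairs.*

1. *Let $O\subseteq B$ be a set of marked targets with $e(O)\ge j$. The groups that own $B$ have a joint strategy supported on $B$ that, on its own, gives $h_t=e_t$ on $O$ and $h_t\le0$ on $B\setminus O$. It puts at least $w_t/2$ on each marked $t\in B$.*
2. *Suppose $c(B)\le w(B)-\sigma Y$ and no target of $B$ is flooded. Then the open targets of $B$ have total width greater than $j+Y-m\beta$.*

We say that the strategy in part 1 *reveals* $O$.

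*Proof.* For part 1, put $w_t-\sigma(e_t-\frac12)$ on each $t\in O$, put $w_t+\sigma/2$ on the other marked targets of $B$, and put $w_t$ on the rest of $B$. The cost is $w(B)-\sigma(e(O)-j)\le w(B)$.

For part 2, the exposures of the active targets of $B$ sum to at least $j+Y$. An open target has exposure below $e_t+\beta$, and any other target has exposure below $\beta$. ∎

## 5 Nash Equilibrium in Robust MSSGs

### 5.1 Fewer than $n$ Parts

**Theorem 5.1.** *If $q<n$, then for all sufficiently small $\delta>0$ and $\eta\ge0$ there is a profile that is an $\eta$-robust $O(\delta+\epsilon+\eta)$-NE against every $(\delta,\epsilon)$-ABF.*

We start from a greedy profile of the kind introduced by Gan et al. [2018]. Appendix A proves the form we need.

**Lemma 5.2.** *There are $u\ge\bar u$ and a profile $X$ that uses all resources and has $\operatorname{cov}(X)=w(u)$, with the following property. Write $g_{i,t}=U_i(w_t(u),t)$, $L_i=\{t:x_{i,t}>0\}$ and $\tau_i=\max_{t\in L_i}g_{i,t}$. Then*
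$$i<j,\ t\in L_j\ \Longrightarrow\ g_{i,t}\ge\tau_i.\tag{2}$$

To prove Theorem 5.1, we modify $X$ to create a shortage that no defender can repair alone.

**Choosing the Target.** Call defender $i$ *isolated* if $g_{i,s}>\tau_i$ for all $s\in\bigcup_{j\ne i}L_j$. An isolated defender shares no target with another defender. If all defenders were isolated, the sets $L_i$ would be disjoint. Then $w(u)$ would sum to $k$, so $u=\bar u$, and the sets $L_i$ would give a split into $n$ parts.

So let $o$ be the last defender who is not isolated. Choose $j\ne o$ and $s\in L_j$ with $g_{o,s}\le\tau_o$, and choose $t^*\in L_o$ with $g_{o,t^*}=\tau_o$. Then $g_{i,t^*}\ge\tau_i$ for every $i$. This follows from (2) for $i<o$, and from isolation for $i>o$.

**Creating the Shortage.** Suppose that, starting from $X$, one defender lowers an entry on target $t$ from $x$ to $x-\Delta$. To restore the coverage, another defender $i$ must add
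$$\frac{(1-x_{i,t})\Delta}{1-x+\Delta}\in[\nu\Delta,\ \Delta/\nu].\tag{3}$$
Set $\xi=2m\delta/(\nu^2\min_td_t)$, and obtain $X'$ from $X$ as follows:

- defender $j$ lowers $x_{j,s}$ by $\xi$;
- defender $o$ lowers $x_{o,t^*}$ by $2\xi/\nu$;
- if $s\ne t^*$, defender $o$ restores the coverage of $s$, which is affordable by (3).

The coverage changes only at $t^*$, where it falls by between $2\xi$ and $3\xi/\nu$. All other targets become unlikely. So each defender $i$ gets at least $g_{i,t^*}-O(\delta+\epsilon)$.

**No Defender Can Repair It.** Consider the amount that $i$ must spend to reach coverage $w(u)$ everywhere. Against $X_{-i}$ it is exactly $k_i$. Against $X'_{-i}$, by (3), it changes as follows:

- for $i\notin\{o,j\}$, target $t^*$ costs at least $2\xi$ more;
- for $i=j$, target $t^*$ costs at least $2\xi$ more, and $s$ costs $\xi$ less if $s\ne t^*$;
- for $i=o$, target $s$ costs at least $\nu\xi$ more.

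No other cost changes, so the amount is at least $k_i+\nu\xi$. Hence, after any deviation by $i$, some target $t$ has coverage at most $w_t(u)-\nu^2\xi/m$. This target gives the attacker at least $u+2\delta$.

**Bounding the Gain.** After the deviation, every target with $c_t\ge w_t(u)$ is therefore unlikely. Any other target either is $t^*$ or has $x'_{i,t}>0$. In both cases $U_i(c_t,t)\le g_{i,t}\le g_{i,t^*}$. So the deviation yields at most $g_{i,t^*}+m\epsilon$, and $X'$ is an $O(\delta+\epsilon)$-NE.

For robustness, build $X'$ with $\delta+2\eta$ in place of $\delta$. A target that trails another by more than $\delta+2\eta$ in the original game has probability below $\epsilon+\eta$ in any perturbed game. Defender payoffs move by at most $\eta$, so the same argument gives error $O(\delta+\epsilon+\eta)$. ∎

### 5.2 Exactly $n$ Parts

**Theorem 5.3.** *If $q=n$, the error persists for Nash equilibrium.*

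*Proof.* Let defender $i$ own block $B_i$. For $i=1,2$, mark $a_i,b_i\in B_i$, with heights $1$ and $2$ respectively. All four widths are $1$, and $\beta=1/m$.

Inside their own block, each defender $i$ gets $0$, except that $b_i$ pays them $2$. Outside their own block, defender 1 gets $9$ at $a_2$ and $5$ elsewhere, and every other defender gets $7$. If defenders 1 and 2 each reveal one target and all other weights are negligible, their utilities are those of Table 1.

| | $a_2$ | $b_2$ |
|---|---|---|
| $a_1$ | $9/2,\ \ 7/2$ | $10/3,\ \ 11/3$ |
| $b_1$ | $13/3,\ \ 14/3$ | $7/2,\ \ 9/2$ |

*Table 1: In every cell, one of the two defenders gains $1/6$ by switching.*

We claim that for some $M$, no plateau attacker with parameter $M$ admits a $(1/M)$-NE. Since such attackers exist for all $\delta$ and $\epsilon$, this proves the theorem.

Suppose the claim fails, and take such an attacker and equilibrium for every integer $M\ge3$. Pass to a subsequence along which the set of open targets is constant, the attack distribution tends to $p$, the utilities tend to $v_i$, and the weights tend to $z\in[0,\infty]^m$.

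**Retreats.** Defender $i$ can *retreat* by revealing $\{a_i\}$ or $\{b_i\}$ if $i\le2$, and by revealing $\emptyset$ if $i\ge3$. A retreat lowers no weight outside $B_i$. Afterwards, $\mathcal T\setminus B_i$ is covered by its owners only. By Lemma 4.3 it contains an open or flooded target, so its weight is at least $1-o(1)$.

Hence $v_i=7$ for $i\ge3$. Revealing $b_i$ shows that $v_i\ge(4+5)/3=3$ for $i\le2$. In particular, $p(B_i)<1$ for all $i$.

**The Weights Are Finite.** Otherwise, since $p(B_i)<1$, the weight outside each block tends to infinity. Retreats then give $v_i=7$, and so $p(B_i)=0$, for all $i\ge2$. This contradicts $p(B_1)<1$.

So no target is flooded for large $M$, and Lemma 4.3 with $B=\mathcal T$ shows that at least two targets are open. Also $z(B_i)=0$ for $i\ge3$, since $v_i=7$.

**Comparing with a Retreat.** Let $i\le2$ and $t\in\{a_i,b_i\}$. Let $R_i(t)$ be $i$'s utility when the weights $z$ on $B_i$ are replaced by the single weight $\hat z_t$ on $t$. Relative to these weights, an actual retreat can only add weight outside $B_i$ and remove weight from $t$, up to $o(1)$. Therefore
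$$v_2\ge R_2(t),\qquad v_1\ge\min\{5,R_1(t)\}.\tag{4}$$
If $t$ is open, call the weight $z(B_i)-\hat z_t\ge0$ the *excess*. Then $v_i$ is a weighted average of $R_i(t)$ and the payoffs carried by the excess, which are at most $2$. This gives two facts.

(i) If $a_i$ and $b_i$ are both open, then $v_i<R_i(b_i)$. Indeed $R_i(b_i)\ge2$, and the excess includes $a_i$, which pays $0$.

(ii) If $t\in B_i$ is open with positive excess, and the other marked block has an open target, then $v_i<R_i(t)$. Indeed, in this case $R_i(t)\ge5/2$.

**Reduction to Table 1.** By (4) and (i), $B_2$ has at most one open target, so $B_1$ has at least one. If $z_{a_2}>1$, then $a_2$ is open with positive excess, contradicting (4) and (ii). Thus
$$4z_{a_2}\le4<5\le5z_{a_1}+3z_{b_1}.$$
Since $a_2$ is the only target that pays defender 1 more than $5$, this gives $v_1<5$. Now (4) yields $v_1\ge R_1(t)$ for both $t\in\{a_1,b_1\}$.

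By (i), each of $B_1,B_2$ has exactly one open target, and by (ii) there is no excess. So $z$ corresponds to a cell of Table 1 in which neither defender gains by switching. There is no such cell. ∎

### 5.3 The Radius of Robustness

Theorem 5.1 allows perturbations much larger than the noise. When $q=n$ this is impossible, against every ABF.

**Proposition 5.4.** *Let $q=n$ and $\zeta<1$. There are defender payoffs in $[0,1]$ and a constant $K$ such that, for all sufficiently small $\delta$ and $\epsilon$, no $(\delta,\epsilon)$-ABF admits a $K\delta$-robust $\zeta$-NE.*

*Proof.* Each defender gets $0$ on their own block and $1$ elsewhere. Let $A=2+4m\max_td_t/\min_td_t$ and $K=A+2$.

Fix any profile. Some active target has attacker utility at least $\bar u$, so the attacker's utility is maximized at an active target $t$, say in $B_i$. Let $t'\ne t$ be another active target of $B_i$. Add $A\delta$ to the attacker's reward and penalty at every target except $t'$, and a further $2\delta$ at $t$. Now all targets except $t$ are unlikely, and $i$ gets at most $m\epsilon$.

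Let $i$ deviate by putting $w_{t'}-(A-2)\delta/d_{t'}$ on $t'$, $w_s+4\delta/d_s$ on every other $s\in B_i$, and nothing elsewhere. This is affordable by the choice of $A$. All perturbed utilities in $B_i$ are now at most $\bar u+(A-2)\delta$.

The other defenders have only $w(\mathcal T\setminus B_i)$ resources, so some target outside $B_i$ has perturbed utility at least $\bar u+A\delta$. Hence $i$ gets at least $1-m\epsilon$, a gain of at least $1-2m\epsilon>\zeta$. ∎

## 6 The Robust Core

### 6.1 At Most Two Parts

Write $g_{i,t}=U_i(w_t,t)$. We first show that a coalition that cannot pay for a set of targets cannot keep the attack out of that set.

**Lemma 6.1.** *Let $D\ne\mathcal N$ and $w(B)>k_D$. For all small $\delta$ and every deviation $x_D$, there is $t\in B$ with $\Gamma_i(x_D)\le g_{i,t}+m\epsilon$ for all $i\in D$.*

*Proof.* Let $\Delta=w(B)-k_D$. Let $t\in B$ give the attacker the highest utility $u'$ in $B$ under $x_D$ alone. Some target of $B$ is short of $w$ by at least $\Delta/m$, so $u'\ge\bar u+2\delta$ for small $\delta$. In particular $x_{D,t}<w_t$.

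The revengers put $w_s$ on each $s\notin B$, which leaves them $\Delta$ resources. They put $2\delta/(\nu d_s)$ on each $s\in B\setminus\{t\}$ with $x_{D,s}<w_s$, which is affordable for small $\delta$. Every target except $t$ now has utility at most $u'-2\delta$ and is unlikely. ∎

**A Greedy Assignment.** Let the defenders pay for $w$ in turn, with contributions adding up. Defender $i$ spends all $k_i$ resources on the parts of $w$ that are still unpaid, in increasing order of $g_{i,t}$. Define $L_i$ and $\tau_i$ as in Lemma 5.2. Property (2) holds again.

Join two defenders if their sets $L_i$ intersect. The connected components give a split, so if $q\le2$ there are at most two of them.

If $D$ is not a union of components, then $L_D=\bigcup_{i\in D}L_i$ has $w(L_D)>k_D$. By Lemma 6.1,
$$\text{every }x_D\text{ has some }i\in D\text{ with }\Gamma_i(x_D)\le\tau_i+m\epsilon.\tag{5}$$
Call a coalition $D\ne\mathcal N$ *strong* if (5) fails. Only components can be strong.

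For an active target $t$, let $c^t$ be $w$ with entry $t$ lowered by $2\delta/d_t$. Then $U_i(c^t)\ge g_{i,t}-O(\delta+\epsilon)$ for all $i$.

**Deviations of Proper Coalitions.** We find a coverage in $\mathcal C_k$ that gives each $i$ at least $\tau_i-O(\delta+\epsilon)$ and resists the strong coalitions. By (5), it then resists all proper coalitions. Here, resisting allows an error of $O(\delta+\epsilon)$.

*No component is strong.* Choose $t\in L_n$ with $g_{n,t}=\tau_n$. By (2), $g_{i,t}\ge\tau_i$ for all $i$, so $c^t$ suffices.

*Component $S$ is strong and the other component $R$ is not.* Let $l$ be the last defender of $R$, and choose $t\in L_l$ with $g_{l,t}=\tau_l$. By (2), $g_{i,t}\ge\tau_i$ for all $i\in R$.

Apply Lemma 6.1 to $S$ and $B=L_S\cup\{t\}$. Every $x_S$ either leaves some $i\in S$ with $\Gamma_i\le\tau_i+m\epsilon$, or leaves every $i\in S$ with $\Gamma_i\le g_{i,t}+m\epsilon$. Since $S$ is strong, some $x_S$ violates the first alternative, and hence $g_{i,t}>\tau_i$ for all $i\in S$. So $c^t$ gives every defender the required amount, and under either alternative it resists $x_S$.

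*Both components $S$ and $R$ are strong.* Choose $x_S$ to maximize $\sum_{i\in S}\Gamma_i(x_S)$ subject to $\Gamma_i(x_S)\ge\tau_i$ for all $i\in S$. The feasible set is non-empty and compact, and each $\Gamma_i$ is continuous. Choose $x_R$ in the same way.

Each of these two strategies is a possible revenge against the other. So $\operatorname{cov}(x_S,x_R)$ gives every defender at least their guarantee. By maximality, neither component can guarantee more to all its members.

**Deviations of the Grand Coalition.** Among the coverages in $\mathcal C_k$ that give everyone at least as much as the coverage just found, choose one with the largest total utility. Let the grand coalition play it. It is Pareto efficient, and it still resists all proper coalitions. This proves the following.

**Theorem 6.2.** *If $q\le2$, the error vanishes for the α-core.*

### 6.2 At Least Three Parts

With three parts, the strong coalitions can overlap, and their guarantees need not be compatible.

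**Theorem 6.3.** *If $q\ge3$, the error persists for the α-core. Any $\zeta<1/3$ can be forced with defender payoffs in $[0,41]$.*

*Proof.* Merge parts to get a split into exactly three, indexed modulo 3. Mark $a_j,b_j\in B_j$, all with height $1$. Let $\mu$ be the minimum of $w_t/2$ over the marked targets, and set $\gamma=\mu/3<1/6$ and $\beta=\gamma/m$. Give $a_j$ width $1+\gamma$ and $b_j$ width $1-\gamma$. All members of a group have the same payoffs, given in Table 2.

| Attacked target | Group $j$ | Group $j+1$ | Group $j+2$ |
|---|---|---|---|
| $b_j$ | 16 | 31 | 24 |
| any other target of $B_j$ | 0 | 30 | 41 |

*Table 2: The three payoffs always sum to 71.*

The following guarantees hold up to $o(1)$ as $M\to\infty$, uniformly in $\delta$ and $\epsilon$.

**One Group.** Let group 3 reveal $\{a_3\}$. Every target outside $B_3$ pays it at least $24$. If one of these is flooded, the group gets at least $24$. Otherwise, by Lemma 4.3, the open targets of $B_1\cup B_2$ have total width above $2-\gamma$, so there are at least two of them. The targets $a_1,b_1,a_2,b_2$ pay group 3 the amounts $41,24,30,31$. So it is guaranteed $(0+24+30)/3=18$.

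**Two Groups.** Let groups 1 and 2 reveal $\{b_1,a_2\}$ or $\{a_2,b_2\}$. Both sets have width $2$. Every target of $B_3$ pays these groups at least $30$ and $24$ respectively, so they get at least these amounts if a target of $B_3$ is flooded.

Otherwise, let $\sigma Y$ be the amount that the revengers spend outside $B_3$. By Lemma 4.3, the open targets of $B_3$ have total width above $1+Y-\gamma$. Hence $a_3$ is open and $Y<1+\gamma$.

A revealed target already has coverage at least $\mu$. By (1), the revenge lowers its exposure by at most $(1-\mu)Y$. The remaining exposure is at least
$$1-\gamma-(1-\mu)(1+\gamma)\ge\mu-2\gamma=\gamma\ge\beta.$$
So both revealed targets keep weight $1$, and $a_3$ has weight at least $1$. Averaging over these three targets, groups 1 and 2 get
$$\Big(\tfrac{16+41+30}3,\tfrac{31+0+41}3\Big)=(29,24)\quad\text{or}\quad\Big(\tfrac{41+24+30}3,\tfrac{0+16+41}3\Big)=\Big(\tfrac{95}3,19\Big).$$
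Any further weight lies in $B_3$ and pays at least $(30,24)$. So the pair can guarantee $(29,24)$, and it can guarantee $(30,19)$.

**The Guarantees Are Incompatible.** Fix $\zeta<\zeta'<1/3$, and fix $M$ so large that the $o(1)$ errors are below $\zeta'-\zeta$. Suppose a coalition structure in the $\zeta$-approximate α-core gives group $j$ utility $U_j$, and let $v_j=U_j+\zeta'$. By cyclic symmetry, for every $j$,
$$v_j\ge18,\qquad(v_j\ge29\text{ or }v_{j+1}\ge24),\qquad(v_j\ge30\text{ or }v_{j+1}\ge19).$$
These conditions force $v_1+v_2+v_3\ge72$. This is clear if all $v_j\ge24$. Otherwise, say $v_2<24$. Then $v_1\ge29$ and $v_3\ge24$. Moreover $v_2\ge18$, and either $v_1\ge30$ or $v_2\ge19$, so $v_1+v_2\ge48$.

But $v_1+v_2+v_3=71+3\zeta'<72$, a contradiction. ∎

Theorems 5.1, 5.3, 6.2 and 6.3 together prove Theorem 4.1.

**Softmax Attackers.** One might hope to recover the core guarantee by excluding plateau attackers. The following theorem, proved in Appendix B, shows that this is not enough.

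**Theorem 6.4.** *There is a non-saturated game with three defenders, defender payoffs in $[0,3]$, and $r^a(t)=1$, $p^a(t)=0$ for all $t$, whose $\frac1{130}$-approximate α-core is empty against the softmax of every sufficiently large precision $\lambda$.*

# Appendix

## A Proof of Lemma 5.2

Let $\bar r=\max_tr^a(t)$. Consider the compact convex set of pairs $(X,u)$ with $u\in[\bar u,\bar r]$, $x_i\in\mathcal C_{k_i}$ and $x_i\le w$ for all $i$. On this set, define the continuous functions
$$\operatorname{cap}_{i,t}=\max\Big\{0,\ 1-\frac{1-w_t(u)}{\prod_{j<i}(1-x_{j,t})}\Big\}\le w_t,$$
$$E=\sum_t\big(w_t(u)-\operatorname{cov}_t(X)\big)-\Big(k-\sum_{i,t}x_{i,t}\Big).$$
Map $(X,u)$ to the set of pairs $(X',u')$ such that:

- each $x'_i$ maximizes $\sum_t\big(2-U_i(w_t(u),t)\big)x'_{i,t}$ subject to $0\le x'_i\le\operatorname{cap}_i$ and $x'_i(\mathcal T)\le k_i$;
- $u'$ maximizes $Eu'$ over $[\bar u,\bar r]$.

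The values are non-empty and convex, and the graph is closed by Berge's maximum theorem. Kakutani's theorem gives a fixed point $(X,u)$.

At the fixed point, the caps ensure that $\operatorname{cov}(X)\le w(u)$. A defender with unused resources meets all their caps, and then $\operatorname{cov}(X)=w(u)$. So $E$ is a difference of two non-negative terms, at most one of which is positive.

If $E>0$, then $u=\bar r$ and $w(u)=0$, which gives $E\le0$. If $E<0$, then $u=\bar u$ and fewer than $k$ resources produce the coverage $w$, contradicting (1). So both terms are zero, that is, all resources are used and $\operatorname{cov}(X)=w(u)$.

Finally, let $i<j$ and $x_{j,t}>0$. Then $x_{i,t}<\operatorname{cap}_{i,t}$, since otherwise $\operatorname{cap}_{j,t}=0$. If some $s\in L_i$ had $g_{i,s}>g_{i,t}$, moving resources from $s$ to $t$ would improve $i$'s objective. This proves (2). ∎

## B Proof of Theorem 6.4

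**The Game.** Let $\ell$ be a large integer and $H=\ell^2+\ell$. Each of the three defenders has $H-1$ resources. Defender $j$ owns a block $B_j$ of $\ell^2$ *main* targets and $\ell$ *side* targets. To defenders $(j,j+1,j+2)$, indexed modulo 3, a main target of $B_j$ pays $(0,2,3)$ and a side target pays $(0,3,2)$.

Here $w_t=1-1/H$ and $\bar u=1/H>0$. Let $\lambda\ge H^2$. The softmax attacks in proportion to the weights $z_t=e^{\lambda(w_t-c_t)}/\ell^2$.

**The Deviations.** The deviators put $x_t=w_t-(\ln\theta_t)/\lambda$ on the targets of their own blocks, and nothing elsewhere. This is affordable if $\prod_t\theta_t\ge1$. A single deviator uses $\theta_t=1$. The pair $\{1,2\}$ chooses $\kappa\in[0,5/3]$ and uses the values in Table 3.

| Targets | main of $B_1$ | side of $B_1$ | main of $B_2$ | side of $B_2$ |
|---|---|---|---|---|
| $\theta_t$ | $3/4$ | $1+\kappa\ell$ | $4/3$ | $1$ |
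| total weight | $3/4$ | $\kappa+1/\ell$ | $4/3$ | $1/\ell$ |

*Table 3: The deviation of $\{1,2\}$, with weights before the revenge.*

In all cases, the deviators' blocks have total weight at most $6$. Each of their targets has $z_t\le3/\ell$ and $1-2/H\le x_t\le1$.

**The Revenge.** Fix a tolerance $\rho>0$. Every target in a revenger's block pays each deviator at least $2$. So there is a constant $Z=Z(\rho)\ge1$ such that, if the revengers' blocks have weight above $Z$, each deviator gets more than $2-\rho$. The guarantees claimed below are all at most $2$, so we may assume that this weight is at most $Z$. Asymptotic notation now refers to $\ell\to\infty$ with $\rho$ fixed, uniformly in $\lambda$, $\kappa$ and the revenge.

Let $B_R$ be the union of the revengers' blocks, and let $Y$ be the amount they spend outside it. For each revenger $j$, let $Z_j$ be the weight of the main targets of $B_j$. The revengers' budget and the concavity of the logarithm give
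$$0\le\lambda Y\le\sum_{t\in B_R}\ln(\ell^2z_t)\le\ell^2\sum_j\ln Z_j+2\ell\ln(\ell^2Z).$$
Hence $\prod_jZ_j\ge1-o(1)$ and $\lambda Y=O(\ell^2)$.

By (1), spending $y_t$ on a deviator's target multiplies its weight by $e^{-\lambda y_t(1-x_t)}\ge1-2\lambda y_t/H$. So the total weight removed from the deviators' blocks is at most
$$\frac3\ell\cdot\frac{2\lambda Y}H=o(1).$$

**One Deviator.** Defender 3 gets $0$ from weight at most $1+o(1)$, gets $3$ from weight $Z_1$, gets $2$ from weight $Z_2$, and gets at least $2$ from all remaining weight. We have
$$\Big(3-\tfrac{14}9\Big)Z_1+\Big(2-\tfrac{14}9\Big)Z_2\ge\tfrac{2\sqrt{52}}9\sqrt{Z_1Z_2},$$
and $2\sqrt{52}>14$. So for large $\ell$, this defender gets at least $14/9$.

**Two Deviators.** The main targets of $B_3$ have weight at least $1-o(1)$ and pay $(2,3)$ to the pair $\{1,2\}$. Counting one unit of this weight together with Table 3, the two deviators get, up to $o(1)$,
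$$P=\frac{72}{37+12\kappa},\qquad Q=\frac{54+36\kappa}{37+12\kappa}.$$
Both values are at most $2$, so further weight in $B_3$ cannot lower them. They satisfy $19P+24Q=72$, and $P$ ranges over $[\frac{24}{19},\frac{72}{37}]$.

**The Guarantees Are Incompatible.** Fix $\frac1{130}<\zeta<\zeta'<\frac1{129}$ and set $\rho=\zeta'-\zeta$. Fix $\ell$ so large that the guarantees above hold with error below $\rho$, for every $\lambda\ge H^2$.

Suppose a coalition structure in the $\zeta$-approximate α-core gives utilities $U_j$, and let $v_j=U_j+\zeta'$. The payoffs at every target sum to $5$, so
$$v_1+v_2+v_3=5+3\zeta'<\tfrac{216}{43}.\tag{6}$$
Single deviations give $v_j\ge\frac{14}9>\frac{24}{19}$ for all $j$. Since $\frac{72}{37}+\frac{28}9>\frac{216}{43}$, inequality (6) then gives $v_j<\frac{72}{37}$ for all $j$.

If $19v_j+24v_{j+1}<72$, the pair $\{j,j+1\}$ can choose $\kappa$ with $P$ slightly above $v_j$. Then $Q>v_{j+1}$, and the deviation succeeds. So $19v_j+24v_{j+1}\ge72$ for all $j$. Summing over $j$ gives $43(v_1+v_2+v_3)\ge216$, contradicting (6). ∎
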